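# Doubly minimized Rényi mutual information and reflected entropy: Error exponents for matching shuffled quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M$ pairs of quantum systems are each prepared in $n$ copies of a known finite-dimensional bipartite state, and that the second halves are shuffled uniformly at random. We study how well a joint measurement can match the halves when $M$ grows as $e^{nR}$. We determine the exact exponent of the minimal expected fraction of mismatches. The result holds for every state and every rate $R>0$, except for the rate equal to the min-reflected entropy, where the exponent can jump. The formula is single-letter. It involves only the doubly minimized Petz Rényi mutual information of orders in $(1/2,1]$ and the Rényi reflected entropy of order 2. We also prove that perfect matching has a sharp threshold at half the Rényi reflected entropy of order 2, and that its strong converse exponent on the scale $nM$ is determined by the doubly minimized sandwiched Rényi mutual information. As a by-product, we extend the inequality between reflected entropy and mutual information to Rényi reflected entropies of all orders above 1.

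## 1. Introduction

### A. Motivation and background

A correlation measure is best understood through a task whose performance it determines. This paper studies one task that is governed by three such measures.

*Doubly minimized Rényi mutual information.* The doubly minimized Petz and sandwiched Rényi mutual informations (PRMI and SRMI) of a state $\rho_{AB}$ are

$$I_\alpha^{\downarrow\downarrow}(A:B)_\rho:=\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),\qquad \widetilde I_\alpha^{\downarrow\downarrow}(A:B)_\rho:=\inf_{\sigma_A,\tau_B}\widetilde D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B).\tag{1.1}$$

Burri [1] established their basic properties and showed that they determine error exponents for testing $\rho_{AB}$ against product states [2]. This extends the classical results of [4, 5]. In that testing problem, the optimization over product states is part of the question. One would also like to know whether the quantities in (1.1) govern a task that makes no reference to product states.

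*Rényi reflected entropy.* The Rényi reflected entropy $S_R^{(\gamma)}$ is the Rényi entanglement entropy of order $\gamma$ of the canonical purification of $\rho_{AB}$. It was introduced in holography by Dutta and Faulkner [6]. Burri [3] asked which members of this family have an operational meaning, and settled the case $\gamma=\infty$ through the identity $S_R^{(\infty)}=I_{1/2}^{\downarrow\downarrow}$. We know of no published operational interpretation of a finite order for general quantum states.

*Database alignment.* In classical database alignment, one is given two lists of $M$ pairwise correlated records, one of them in random order, and has to match them. Suppose that each record consists of $n$ i.i.d. features and that $M\approx e^{nR}$. Perfect matching is possible up to half the *cycle mutual information* of order 2 [7], and almost perfect matching up to the mutual information [8]. For weakly correlated Gaussian features, the number of errors between these thresholds is bounded in [9], with matching converse bounds in several regimes of the related planted matching model.

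We consider the same task for quantum records. Each pair is in the state $\rho_{AB}^{\otimes n}$, and the decoder may measure all $2M$ systems jointly. The classical analysis compares the likelihoods of different matchings on the same data. This is no longer possible, because the states that belong to different matchings do not commute.

### B. Overview of results

We abbreviate the quantities in (1.1) by $I_\alpha$ and $\widetilde I_\alpha$.

*Fraction of mismatches.* Our main result is Theorem 2. For every finite-dimensional state and every rate $R>0$ with $R\ne I_{1/2}$, the minimal expected fraction of mismatched pairs is $e^{-nE(R)+o(n)}$. Here

$$E(R):=\max\Big\{E_{\rm r}(R),\ \min\big\{S_R^{(2)}-R,\ E_{\rm sp}(R)\big\}\Big\},\tag{1.2}$$

$$E_{\rm r}(R):=\sup_{\alpha\in[\frac23,1]}\frac{1-\alpha}{2\alpha-1}(I_\alpha-R),\qquad E_{\rm sp}(R):=\sup_{\alpha\in(\frac12,1]}\frac{1-\alpha}{2\alpha-1}(I_\alpha-R).\tag{1.3}$$

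The functions $E_{\rm r}\le E_{\rm sp}$ play the roles of the random coding and sphere packing exponents of channel coding. Here the exponent is also determined where the two differ: it is the straight line $S_R^{(2)}-R$, clipped to the interval between them.

The proof has three parts.

1. We approximate $\sqrt{\rho_{AB}}$ by a positive semidefinite operator with small operator Schmidt coefficients (Lemma 1). The cost is controlled by $I_\alpha$, thanks to the operator concavity found in [1]. This gives achievability.
2. If a fraction $\delta$ of the pairs were replaced by copies of a product state, these pairs could be permuted among themselves unnoticed. We turn this observation into a converse bound that holds for every product state (Lemma 5). Choosing the best one produces the double minimization.
3. A second converse bound counts exchanges of two pairs (Lemma 7). It uses a second-moment argument on the canonical purification.

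*Perfect matching and strong converse.* Theorem 3 shows that $\frac12S_R^{(2)}$ is the threshold for recovering the entire permutation, and gives the exact error exponent below it. Theorem 4 treats rates above $I(A:B)_\rho$. There almost all pairs are mismatched, and the exact exponent of the probability of perfect matching is determined by $\widetilde I_\alpha$.

*An entropy inequality.* Theorem 1 states that $S_R^{(\gamma)}\ge I_{\gamma/(2\gamma-1)}$ for all $\gamma>1$. We use it in both directions of the proof of Theorem 2.

*Related work.* For classical states, the threshold in Theorem 3 is due to Cullina, Mittal and Kiyavash [7]. The cycle expansion in Lemma 3 and the idea of a second moment over transpositions come from their work. The competition between short and long error cycles is described in [9]. Other classical variants are studied in [10–12]. Quantum color coding [13, 14] also concerns the recovery of a permutation, but there the input state is designed for the task. The achievability part of Theorem 4 follows the change of measure and pinching method of Mosonyi and Ogawa [15].

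*Outline.* Section 2 contains the preliminaries and the definition of the task. Section 3 states the results. The proofs are in Appendices A–E.

## 2. Preliminaries

### A. Notation

All Hilbert spaces are finite-dimensional, $d_A:=\dim A$, and logarithms are natural. We write $\mathcal L(A)$ for the operators and $\mathcal S(A)$ for the states on $A$. Powers are taken on the support. The space $\mathcal L(A)$ carries the inner product $\langle X,Y\rangle:=\operatorname{tr}[X^\dagger Y]$, with norm $\|\cdot\|_2$. We set $(x)_+:=\max\{x,0\}$. The standard matrix inequalities used below can be found in [16].

### B. Permutation invariance

For $\pi\in S_l$, the unitary $U(\pi)_{A^l}$ moves the $i$th tensor factor to position $\pi(i)$. The universal permutation invariant state $\omega_{A^l}$ is positive definite and permutation invariant, and has at most $(l+1)^{d_A}$ distinct eigenvalues. Every permutation invariant state $\sigma_{A^l}$ satisfies [17; 1, Remark 1]

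$$\sigma_{A^l}\le(l+1)^{d_A^2}\,\omega_{A^l}.\tag{2.1}$$

### C. Entropies and divergences

For a state $\rho$ and $K\ge0$, let $D(\rho\|K):=\operatorname{tr}[\rho(\log\rho-\log K)]$ and

$$Q_\alpha(\rho\|K):=\operatorname{tr}[\rho^\alpha K^{1-\alpha}],\qquad \widetilde Q_\alpha(\rho\|K):=\operatorname{tr}\big[(K^{\frac{1-\alpha}{2\alpha}}\rho K^{\frac{1-\alpha}{2\alpha}})^\alpha\big].$$

The Petz and sandwiched divergences are $D_\alpha:=\frac1{\alpha-1}\log Q_\alpha$ and $\widetilde D_\alpha:=\frac1{\alpha-1}\log\widetilde Q_\alpha$, with the usual conventions on supports. We use that $D\le\widetilde D_2$, that $D(\rho\|K)$ is non-increasing in $K$, and that $\widetilde D_\alpha$ satisfies data processing for $\alpha\ge1$ [18].

The Nussbaum–Szkoła distributions of two states $\rho=\sum_ip_i|e_i\rangle\langle e_i|$ and $\xi=\sum_jp'_j|e'_j\rangle\langle e'_j|$ are

$$P(i,j):=p_i|\langle e_i|e'_j\rangle|^2,\qquad P'(i,j):=p'_j|\langle e_i|e'_j\rangle|^2.$$

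They have the same relative entropy and the same Petz divergences as $(\rho,\xi)$. Let

$$\operatorname{Err}(\rho,K):=\min_{0\le T\le1}\big\{\operatorname{tr}[\rho(1-T)]+\operatorname{tr}[KT]\big\}.$$

Then $\operatorname{Err}(\rho,c\xi)\ge\frac12\sum\min\{P,cP'\}$ for all $c>0$ [19, 20]. Together with the method of types, this gives the converse part of the quantum Chernoff bound: if $\xi>0$ and $\frac1n\log c_n\to x\in\mathbb R$, then

$$\limsup_{n\to\infty}-\frac1n\log\operatorname{Err}(\rho^{\otimes n},c_n\xi^{\otimes n})\le\max_{\alpha\in[0,1]}\big\{-\log Q_\alpha(\rho\|\xi)-(1-\alpha)x\big\}.\tag{2.2}$$

The optimal probability of guessing $j$ from an ensemble $(w_j,\rho_j)$ is $\min\{\operatorname{tr}Y:Y\ge w_j\rho_j\ \forall j\}$. It is multiplicative over independent ensembles [21].

### D. Doubly minimized Rényi mutual information and Rényi reflected entropy

We use the following results of [1].

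- **(P1)** $I_\alpha$ is additive for $\alpha\in[\frac12,1]$, and $\widetilde I_\alpha$ is additive for $\alpha\ge1$ [1, Theorems 2(d), 3(d)]. The second fact was first proved in [22].
- **(P2)** Both quantities are continuous and non-decreasing in $\alpha$, and equal $I(A:B)_\rho$ at $\alpha=1$ [1, Theorems 2(m)–(o), 3(k)–(m)].
- **(P3)** The map $(a,b)\mapsto\sqrt a\otimes\sqrt b$ is jointly operator concave on positive semidefinite operators, by [1, Lemma 1] and homogeneity. For $\alpha\in[\frac12,1)$, the function $-\log Q_\alpha(\rho\|\sigma\otimes\tau)$ is jointly convex in the states $\sigma,\tau$ [1, Theorem 1].

For $\lambda>0$ we set $\alpha(\lambda):=\frac{1+\lambda}{1+2\lambda}\in(\frac12,1)$, so that $\lambda=\frac{1-\alpha}{2\alpha-1}$. The range $\lambda\le1$ corresponds to $\alpha\ge\frac23$.

Every self-adjoint $X\in\mathcal L(AB)$ has an operator Schmidt decomposition

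$$X=\sum_k\sqrt{t_k(X)}\;a_k\otimes b_k,\qquad t_1(X)\ge t_2(X)\ge\dots\ge0,\tag{2.3}$$

where $(a_k)$ and $(b_k)$ are orthonormal families of self-adjoint operators. The numbers $\sqrt{t_k(X)}$ are the singular values of a matrix that depends linearly and isometrically on $X$. Hence $\sum_kt_k(X)=\|X\|_2^2$, and $X\mapsto(\sum_kt_k(X)^2)^{1/4}$ is a norm. Mirsky's inequality gives

$$\sum_k\big(\sqrt{t_k(X)}-\sqrt{t_k(Y)}\big)^2\le\|X-Y\|_2^2.\tag{2.4}$$

Since $a_1\otimes b_1\le|a_1|\otimes|b_1|$, we also have

$$\sqrt{t_1(X)}=\max_{\sigma\in\mathcal S(A),\,\tau\in\mathcal S(B)}\operatorname{tr}[X(\sqrt\sigma\otimes\sqrt\tau)]\qquad\text{if }X\ge0.\tag{2.5}$$

The Rényi reflected entropy of $\rho_{AB}$ is

$$S_R^{(\gamma)}:=\frac1{1-\gamma}\log\sum_kt_k(\sqrt\rho)^\gamma.$$

It is additive. For $X=\sqrt\rho$, (2.5) is the identity $S_R^{(\infty)}=I_{1/2}$ of [3].

### E. Quantum matching

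Let $\rho\in\mathcal S(AB)$ and $M\ge2$. For $\pi\in S_M$, let

$$\rho_\pi:=U(\pi)_{B^M}\,\rho^{\otimes M}\,U(\pi)_{B^M}^\dagger,\qquad\bar\rho:=\frac1{M!}\sum_\pi\rho_\pi.$$

In $\rho_\pi$, the partner of $A_i$ is $B_{\pi(i)}$. A *decoder* is a POVM $(\Lambda_\pi)_{\pi\in S_M}$ on $A^MB^M$. The true permutation $\Pi$ is uniformly distributed, and $\hat\Pi$ denotes the outcome of the decoder on $\rho_\Pi$. The minimal expected fraction of mismatches and the minimal error probability are

$$f_M(\rho):=\min_\Lambda\frac1M\sum_{i=1}^M\Pr[\hat\Pi(i)\ne\Pi(i)],\qquad p_M(\rho):=\min_\Lambda\Pr[\hat\Pi\ne\Pi].$$

The *pretty good measurement* (PGM) is the decoder $\Lambda_\pi=\frac1{M!}\bar\rho^{-1/2}\rho_\pi\bar\rho^{-1/2}$, completed arbitrarily on $\ker\bar\rho$.

A sequence of integers $M_n\ge2$ *has rate $R$* if $\frac1n\log M_n\to R$. For such a sequence we write $f^{(n)}:=f_{M_n}(\rho^{\otimes n})$ and $p^{(n)}:=p_{M_n}(\rho^{\otimes n})$.

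## 3. Main results

### A. A lower bound on the Rényi reflected entropy

For $\kappa>0$, let

$$\Delta_\kappa(\rho):=\min\big\{\|\sqrt\rho-X\|_2^2:\ X\ge0,\ t_1(X)\le\kappa\big\}.$$

Without the constraint $X\ge0$, one would simply truncate the decomposition (2.3). The following lemma bounds the cost with this constraint, independently of the dimensions.

**Lemma 1** (Smoothing of the min-reflected entropy). *For all $\rho\in\mathcal S(AB)$ and $\kappa,\lambda>0$,*

$$\Delta_\kappa(\rho)\le12\,\Big(\frac{144}{\kappa}\,e^{-I_{\alpha(\lambda)}}\Big)^{\lambda}.$$

*Proof.* See Appendix A. ∎

**Theorem 1** (Rényi reflected entropy and doubly minimized PRMI). *For all $\rho\in\mathcal S(AB)$ and $\gamma\in(1,\infty)$,*

$$S_R^{(\gamma)}\ge I^{\downarrow\downarrow}_{\gamma/(2\gamma-1)}(A:B)_\rho.$$

*Proof.* See Appendix B. ∎

*Remark 1 (Sharpness).* For $\gamma\to1$ this becomes the bound $S_R\ge I(A:B)_\rho$ of [6]. For $\gamma\to\infty$ it holds with equality [3]. For $\rho=\sum_xp_x|xx\rangle\langle xx|$, both sides equal the Rényi entropy $H_\gamma(p)$, by [1, Theorem 2(v)]. Hence the order on the right-hand side cannot be increased.

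### B. The fraction of mismatches

**Theorem 2** (Mismatch exponent). *Let $\rho\in\mathcal S(AB)$, and let $(M_n)$ have rate $R>0$ with $R\neq I_{1/2}$. Then*

$$\lim_{n\to\infty}-\frac1n\log f^{(n)}=E(R),$$

*with $E(R)$ as in (1.2). The PGM attains this exponent.*

*Proof.* See Appendix C. ∎

*Remark 2 (Shape of the exponent).* By (P2), $E(R)>0$ iff $R<I(A:B)_\rho$. For $R<I_{1/2}$ we have $E_{\rm sp}(R)=\infty$, and the proof shows that $E(R)=S_R^{(2)}-R$. For $R>I_{1/2}$ the function $E_{\rm sp}$ is finite and convex, so $E$ is continuous there.

The function $\alpha\mapsto(1-\alpha)(I_\alpha-I_{1/2})$ is concave [1, Theorem 2(q)] and vanishes at $\frac12$. Hence $E_{\rm sp}(R)\to\frac14\partial_\alpha^+I_\alpha|_{\alpha=1/2}$ as $R\downarrow I_{1/2}$. It follows that, for a correlated state, $E$ jumps at the min-reflected entropy iff

$$\tfrac14\,\partial_\alpha^+I_\alpha\big|_{\alpha=1/2}<S_R^{(2)}-S_R^{(\infty)}.\tag{3.1}$$

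*Remark 3 (Pure states).* For a pure state with Schmidt probabilities $p$, we have $I_{\alpha(\lambda)}=2H_{1+2\lambda}(p)$ [1, Theorem 2(t)] and $S_R^{(2)}=2H_2(p)$. For $p=(0.8,0.2)$, the exponent jumps from about $0.325$ to about $0.223$ at $R\approx0.446$. It vanishes from $R\approx1.001$ on. So the excluded rate can be a true discontinuity.

### C. Perfect matching and strong converse

**Theorem 3** (Threshold for perfect matching). *Let $\rho\in\mathcal S(AB)$, and let $(M_n)$ have rate $R>0$.*

*(a) If $R<\frac12S_R^{(2)}$, then $\lim_n-\frac1n\log p^{(n)}=S_R^{(2)}-2R$. The PGM attains this exponent.*

*(b) If $R>\frac12S_R^{(2)}$, then $p^{(n)}\to1$.*

*Proof.* See Appendix D. ∎

**Theorem 4** (Strong converse). *Let $\rho\in\mathcal S(AB)$, and let $(M_n)$ have rate $R>0$. Then*

$$\lim_{n\to\infty}-\frac1{nM_n}\log(1-p^{(n)})=\sup_{\alpha\in[1,\infty)}\frac{\alpha-1}{\alpha}\big(R-\widetilde I_\alpha\big),\tag{3.2}$$

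$$\liminf_{n\to\infty}-\frac1n\log(1-f^{(n)})\ge\sup_{\alpha\in[1,\infty)}\frac{\alpha-1}{2\alpha-1}\big(R-\widetilde I_\alpha\big).\tag{3.3}$$

*Proof.* See Appendix E. ∎

By (P2), both right-hand sides are positive iff $R>I(A:B)_\rho$. So $f^{(n)}\to0$ below the mutual information and $f^{(n)}\to1$ above it. We do not claim that (3.3) is tight.

*Remark 4 (Classical case).* If $\rho$ is diagonal in a product basis, the task is database alignment with i.i.d. features over finite alphabets. Then $S_R^{(2)}$ is the cycle mutual information of [7], and $I_\alpha$ is the doubly minimized Rényi mutual information of [4, 5].

Dai, Cullina and Kiyavash ask when the number of errors is discontinuous at the threshold for perfect matching [9, Section 4]. In our setting and on the exponential scale, this never happens, because $\frac12S_R^{(2)}<S_R^{(\infty)}$ for every correlated state. A jump can occur only at the larger rate $S_R^{(\infty)}$, and (3.1) says when it does.

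## Appendix A: Proof of Lemma 1

Let $\alpha:=\alpha(\lambda)$ and $\mathcal X:=\{X\ge0:\|X\|_2\le5\}$.

*Step 1.* We show that for every $K\ge0$ there is an $X\in\mathcal X$ with

$$\|\sqrt\rho-X\|_2^2+2\operatorname{tr}[X\sqrt K]\le12\,Q_\alpha(\rho\|K).\tag{A.1}$$

As in Li's construction of a hypothesis test [23], we project the eigenspaces of one operator onto spectral subspaces of the other. Let $\sqrt\rho=\sum_ir_iP_i$ and $\sqrt K=\sum_jk_jP'_j$ be the spectral decompositions. Define

$$N_i:=\sum_{j:\,k_j\ge r_i}P'_j,\qquad G:=\sum_i\sqrt{r_i}\,P_iN_i,\qquad z:=\sum_ir_i^2\operatorname{tr}[P_iN_i]\le1,$$

$$X:=(\rho^{1/4}-G)^\dagger(\rho^{1/4}-G)=\sum_ir_i(1-N_i)P_i(1-N_i).$$

Then $\sqrt\rho-X=\rho^{1/4}G+G^\dagger\rho^{1/4}-G^\dagger G$ and $\|\rho^{1/4}G\|_2^2=z$.

If $r_l\le r_i$, then $N_iN_l=N_i$, so $P_iGG^\dagger P_l=\sqrt{r_ir_l}\,P_iN_iP_l$. Since $GG^\dagger$ is self-adjoint,

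$$\|G^\dagger G\|_2^2=\|GG^\dagger\|_2^2\le2\sum_i\sum_{l:\,r_l\le r_i}r_ir_l\|P_iN_iP_l\|_2^2\le2z.$$

Hence $\|\sqrt\rho-X\|_2^2\le(2+\sqrt2)^2z\le12z$. In particular $X\in\mathcal X$.

Moreover, $\operatorname{tr}[X\sqrt K]=\sum_{k_j<r_i}r_ik_j\operatorname{tr}[P_iP'_j]$. The left-hand side of (A.1) is therefore at most $12\sum_{i,j}r_i\min\{r_i,k_j\}\operatorname{tr}[P_iP'_j]$. Now (A.1) follows from $\min\{r,k\}\le r^{2\alpha-1}k^{2-2\alpha}$.

*Step 2.* For $X\in\mathcal X$ and positive semidefinite $a\in\mathcal L(A)$, $b\in\mathcal L(B)$, let

$$L(X;a,b):=\|\sqrt\rho-X\|_2^2+\frac2{\sqrt\kappa}\operatorname{tr}[X(\sqrt a\otimes\sqrt b)]-\operatorname{tr}a-\operatorname{tr}b.$$

By (2.5), $\sup_{a,b}L$ equals $\|\sqrt\rho-X\|_2^2$ if $t_1(X)\le\kappa$, and is infinite otherwise. The function $L$ is continuous and convex in $X$. By (P3), it is concave in $(a,b)$. Since $\mathcal X$ is compact and convex, Sion's minimax theorem [24] gives

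$$\Delta_\kappa(\rho)\le\sup_{a,b}\min_{X\in\mathcal X}L(X;a,b).$$

Fix $a,b$, and set $\delta:=\sqrt{\operatorname{tr}a\operatorname{tr}b}$ and $u:=e^{-I_\alpha}/\kappa$. For $K:=a\otimes b/\kappa$ we have $Q_\alpha(\rho\|K)\le(\delta^2u)^{1-\alpha}$. By (A.1),

$$\min_{X\in\mathcal X}L\le12(\delta^2u)^{1-\alpha}-2\delta=\delta^{2-2\alpha}\big(12^{1+2\lambda}u^\lambda\big)^{2\alpha-1}-2\delta\le12^{1+2\lambda}u^\lambda.$$

The last step holds because a weighted geometric mean of two non-negative numbers is at most their sum. ∎

## Appendix B: Proof of Theorem 1

Let $\lambda:=\gamma-1$, so that $\alpha:=\alpha(\lambda)=\gamma/(2\gamma-1)$. Suppose that a value $t>0$ occurs $m_t$ times among the $t_k(\sqrt\rho)$. By (2.4) and Lemma 1,

$$m_t\,\frac t4\le\Delta_{t/4}(\rho)\le12\big(576\,e^{-I_\alpha}/t\big)^\lambda.$$

Hence $m_tt^{\gamma}\le48\cdot576^\lambda e^{-\lambda I_\alpha}$. We apply this to $\rho^{\otimes n}$, for which there are at most $(n+1)^{d_A^2}$ distinct values $t$. Summing over them and using (P1),

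$$e^{-n\lambda S_R^{(\gamma)}}\le(n+1)^{d_A^2}\cdot48\cdot576^\lambda\,e^{-n\lambda I_\alpha}.$$

The assertion follows by letting $n\to\infty$. ∎

## Appendix C: Proof of Theorem 2

### 1. Lemmas for achievability

Let $H_M(\rho):=H(\Pi|A^MB^M)$ and $h_M(\rho):=H(\Pi(i)|A^MB^M)$ denote conditional von Neumann entropies, with $H_1=h_1=0$. By symmetry, $h_M$ does not depend on $i$. The standard expressions for the Holevo information give

$$\log M!-H_M(\rho)=D(\rho^{\otimes M}\|\bar\rho)=\min_{\zeta\in\mathcal S(A^MB^M)}\frac1{M!}\sum_\pi D(\rho_\pi\|\zeta).\tag{C.1}$$

**Lemma 2** (Errors and conditional entropy). *Let $\rho\in\mathcal S(AB)$ and $M\ge2$.*

*(a) $H_{M-1}\le H_M\le Mh_M\le H_{2M}$.*

*(b) The PGM has error probability at most $H_M$, and its expected fraction of mismatches is at most $H_{2M}/M$.*

*(c) $H_M/M\le f_M\log(eM/f_M)$.*

*Proof of (a).* Given $\Pi(M)$, the state is a tensor product of one known pair and an instance with $M-1$ pairs. The chain rule gives $H_M=h_M+H_{M-1}$. Strong subadditivity gives $h_M\ge H(\Pi(1)|A^MB^M\,\Pi(M))=h_{M-1}$. So $H_M=\sum_{m\le M}h_m$, with non-negative and non-decreasing terms.

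*Proof of (b).* Let $J$ be classical and $E$ quantum. The PGM for $J$ succeeds with probability

$$\exp\widetilde D_2(\rho_{JE}\|1_J\otimes\rho_E)\ge e^{-H(J|E)}\ge1-H(J|E).$$

We apply this to $J=\Pi$ and to $J=\Pi(i)$. The PGM for $\Pi(i)$ is obtained by performing the PGM for $\Pi$ and reporting $\hat\Pi(i)$. So a single decoder has error at most $h_M$ at every index, and (a) applies.

*Proof of (c).* Apply data processing and Fano's inequality at each index, and average over the indices. The binary entropy is concave and at most $x\log(e/x)$, so $h_M\le f_M\log(eM/f_M)$. ∎

**Lemma 3** (Cycle bound with a change of state). *Let $\rho,\xi\in\mathcal S(AB)$, and suppose that $Mt_1(\sqrt\xi)\le\frac12$. Then*

$$H_M(\rho)\le M\,D(\rho\|\xi)+M^2\sum_kt_k(\sqrt\xi)^2.$$

*Proof.* For a state $\omega$ and $K,K'>0$, the Golden–Thompson inequality gives

$$D(\omega\|K)+D(\omega\|K')\ge-2\log\operatorname{tr}e^{\frac12(\log K+\log K')}\ge-2\log\operatorname{tr}[\sqrt K\sqrt{K'}].$$

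The outer inequality extends to $K,K'\ge0$ by a limit. Hence

$$D(\rho^{\otimes M}\|\bar\rho)+M\,D(\rho\|\xi)\ge-2\log\operatorname{tr}\big[\sqrt{\xi_{\rm id}}\sqrt{\bar\rho}\big].\tag{C.2}$$

Let $Z:=\sum_\pi\operatorname{tr}[\sqrt{\xi_{\rm id}}\sqrt{\xi_\pi}]$. Since $\bar\rho$ commutes with every $U(\pi)_{B^M}$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}\big[\sqrt{\xi_{\rm id}}\sqrt{\bar\rho}\big]=\frac1{M!}\sum_\pi\operatorname{tr}\big[\sqrt{\xi_\pi}\sqrt{\bar\rho}\big]\le\frac1{M!}\Big\|\sum_\pi\sqrt{\xi_\pi}\Big\|_2=\sqrt{Z/M!}.\tag{C.3}$$

By (C.1)–(C.3), $H_M(\rho)\le MD(\rho\|\xi)+\log Z$.

Let $s_j:=\sum_kt_k(\sqrt\xi)^j$, so that $s_1=1$. Inserting (2.3) shows that $\operatorname{tr}[\sqrt{\xi_{\rm id}}\sqrt{\xi_\pi}]=\prod_cs_{|c|}$, where $c$ runs over the cycles of $\pi$. Thus $Z\le\prod_c(1+s_{|c|})$, where $c$ now runs over all cycles in $S_M$ of length at least 2. There are at most $M^j/j$ cycles of length $j$, so

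$$\log Z\le\sum_{j\ge2}\frac{M^js_j}j\le M^2s_2\sum_{j\ge2}\frac{2^{2-j}}j\le M^2s_2.\qquad∎$$

**Lemma 4** (One-shot achievability). *Let $\rho\in\mathcal S(AB)$, $M\ge2$, $\kappa:=\frac1{32M}$ and $\eta\in(0,\kappa]$. Then*

$$H_M(\rho)\le90\,M\big(\Delta_\kappa(\rho)+\eta\big)\log\frac1\eta+16\sum_k\min\{1,Mt_k(\sqrt\rho)\}^2.$$

*Proof.* Let $X$ attain $\Delta_\kappa(\rho)$, and let $Y:=(X^2+\eta\rho)^{1/2}$. Then $Y\ge X$, so $\|Y-X\|_2^2\le\operatorname{tr}[Y^2-X^2]=\eta$. Consequently,

$$t_1(Y)\le4\kappa,\qquad z:=\|\sqrt\rho-Y\|_2^2\le2(\Delta_\kappa(\rho)+\eta).$$

If $z>\frac14$, the assertion follows from $H_M\le M\log M$. Otherwise $\|Y\|_2\in[\frac12,\frac32]$, and the state $\xi:=Y^2/\|Y\|_2^2$ satisfies

$$Mt_1(\sqrt\xi)\le\tfrac12,\qquad\|\sqrt\rho-\sqrt\xi\|_2^2\le4z,\qquad\rho\le\tfrac3\eta\,\xi.\tag{C.4}$$

We bound the two terms in Lemma 3. For the first, we compare relative entropy with Hellinger distance, as in [25]. For $x\ge0$ and $L:=\eta^{-2}$,

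$$x\log x-x+1\le4(\sqrt x-1)^2\log L+x^2\,\frac{\log L}L.\tag{C.5}$$

Indeed, for $x\le4$ the left-hand side is at most $(x-1)^2\le9(\sqrt x-1)^2$. For $4\le x\le L$ it is at most $x\log L$, and $x\le4(\sqrt x-1)^2$. For $x\ge L$ it is at most $x\log x\le x^2(\log L)/L$.

We apply (C.5) to the ratio $P/P'$ of the Nussbaum–Szkoła distributions of $(\rho,\xi)$ and average over $P'$. By (C.4), $Q_2(\rho\|\xi)\le3/\eta$. This gives

$$D(\rho\|\xi)\le(32z+6\eta)\log(1/\eta).\tag{C.6}$$

For the second term, write $t_k:=t_k(\sqrt\rho)$ and $t'_k:=t_k(\sqrt\xi)$, and recall that $Mt_k'\le\frac12$. If $t'_k\le4t_k$, then $Mt'_k\le4\min\{1,Mt_k\}$. Otherwise $(Mt'_k)^2\le\frac12Mt'_k\le2M(\sqrt{t'_k}-\sqrt{t_k})^2$. By (2.4) and (C.4),

$$M^2\sum_kt_k'^2\le16\sum_k\min\{1,Mt_k\}^2+8Mz.\tag{C.7}$$

The assertion follows from Lemma 3, (C.6) and (C.7). ∎

### 2. Lemmas for the converse

**Lemma 5** (Converse from product states). *For all $\rho\in\mathcal S(AB)$, $\sigma\in\mathcal S(A)$, $\tau\in\mathcal S(B)$, $M\ge2$ and $\delta>0$,*

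$$\frac{H_M(\rho)}M\ge\frac12\operatorname{Err}\big(\rho,\,M\delta^2\sigma\otimes\tau\big)-2\delta.$$

*Proof.* Let $K:=M\delta^2\sigma\otimes\tau$. Expand

$$(\rho+\delta\,\sigma\otimes\tau)^{\otimes M}=\sum_{S\subseteq\{1,\dots,M\}}\delta^{|S|}\zeta_S,$$

where $\zeta_S$ has the factor $\sigma\otimes\tau$ at the positions in $S$ and the factor $\rho$ elsewhere. The state

$$\zeta:=\frac{(1+\delta)^{-M}}{M!}\sum_\pi\sum_S\delta^{|S|}\,U(\pi)_{B^M}\,\zeta_S\,U(\pi)_{B^M}^\dagger$$

commutes with every $U(\pi)_{B^M}$. The $|S|!$ permutations that move only elements of $S$ leave $\zeta_S$ unchanged. We drop all other terms and use $k!\ge e^{-M\delta}(M\delta)^k$. This gives

$$\zeta\ge\frac{e^{-2M\delta}}{M!}\,(\rho+K)^{\otimes M}.$$

By (C.1),

$$H_M(\rho)\ge\log M!-D(\rho^{\otimes M}\|\zeta)\ge-M\,D(\rho\|\rho+K)-2M\delta.$$

Let $T:=(\rho+K)^{-1/2}\rho\,(\rho+K)^{-1/2}$. Then $0\le T\le1$ and

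$$-D(\rho\|\rho+K)\ge-\widetilde D_2(\rho\|\rho+K)=-\log\operatorname{tr}[\rho T]\ge\operatorname{tr}[\rho(1-T)].$$

Since $\operatorname{tr}[(\rho+K)T]=1$, we have $\operatorname{tr}[\rho(1-T)]=\operatorname{tr}[KT]$. So this number is at least $\frac12\operatorname{Err}(\rho,K)$. ∎

For the next two lemmas, we regard $\psi:=\sqrt\rho$ as a unit vector in the Hilbert space $\mathcal H:=\mathcal L(AB)$. This is the canonical purification. We write $U(\pi)$ for $U(\pi)_{B^M}$.

**Lemma 6** (Second-moment bound). *Let $\mathcal T\subseteq S_M$ be a set of transpositions. Let $J$ be a function on $S_M$ such that, for each $\pi$, the values $J(\pi)$ and $J(\pi\nu)$, $\nu\in\mathcal T$, are all distinct. Suppose that some decoder has $\Pr[J(\hat\Pi)\ne J(\Pi)]\le\varepsilon$.*

*Let $w_\nu\in\mathcal L(A^MB^M)$ be self-adjoint, and define $C_\nu v:=U(\nu)\,v\,w_\nu$ and $C:=\sum_{\nu\in\mathcal T} C_\nu$. Then, for all $v\in\mathcal H^{\otimes M}$,*

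$$|\langle v,Cv\rangle|\le\big(\sqrt\varepsilon+\|v-\psi^{\otimes M}\|_2\big)\Big(\|Cv\|_2+\Big(\sum_\nu\|C_\nu v\|_2^2\Big)^{1/2}\Big).$$

*Proof.* Define an isometry $\Phi:\mathcal H^{\otimes M}\to\bigoplus_{\pi,\hat\pi}\mathcal H^{\otimes M}$ by

$$(\Phi v)_{\pi,\hat\pi}:=(M!)^{-1/2}\sqrt{\Lambda_{\hat\pi}}\,U(\pi)\,v.$$

Let $\Gamma$ project onto the components with $J(\pi)=J(\hat\pi)$. The squared norms of the components of $\Phi\psi^{\otimes M}$ form the joint distribution of $(\Pi,\hat\Pi)$. Hence

$$\|(1-\Gamma)\Phi v\|\le\sqrt\varepsilon+\|v-\psi^{\otimes M}\|_2.$$

Define self-adjoint operators on the direct sum by $(W_\nu\Xi)_{\pi,\hat\pi}:=\Xi_{\pi\nu,\hat\pi}\,w_\nu$, and let $W:=\sum_\nu W_\nu$. Then $W_\nu\Phi=\Phi C_\nu$.

The vector $W_\nu\Gamma\Phi v$ consists of those components of $W_\nu\Phi v$ for which $J(\pi\nu)=J(\hat\pi)$. By the assumption on $J$, these vectors are orthogonal to each other and to the range of $\Gamma$. Thus $\Gamma W\Gamma\Phi v=0$ and $\|W\Gamma\Phi v\|^2\le\sum_\nu\|C_\nu v\|_2^2$. Therefore

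$$\langle v,Cv\rangle=\langle\Phi v,W\Phi v\rangle=\langle(1-\Gamma)\Phi v,\Phi Cv\rangle+\langle W\Gamma\Phi v,(1-\Gamma)\Phi v\rangle.$$

The Cauchy–Schwarz inequality completes the proof. ∎

We call a non-zero orthogonal projection $P$ a *piece* of $\rho$ if $\rho P=cP$ for some $c>0$. For a piece, we set

$$u_k:=t_k(\sqrt c\,P),\qquad\mu:=\sum_ku_k^2.$$

Let $F$ swap $B_1$ and $B_2$ in $A_1B_1A_2B_2$, and let $G_P:=\operatorname{tr}_{A_1B_1}[(P\otimes1)F(P\otimes P)F]$. We call the piece *regular* if $PG_PP$ is a multiple of $P$.

**Lemma 7** (Converse from transpositions). *Let $P$ be a piece of $\rho\in\mathcal S(AB)$, and let $M\ge2$.*

*(a) With $y:=\binom M2\mu$, we have $p_M(\rho)\ge\frac y{9(1+y)}$.*

*(b) Let $m:=M-1$ and $\beta_\theta:=\sum_k\frac{u_k^2}\mu(mu_k)^\theta$. If $P$ is regular and $\beta_\theta\le\frac1{100}$ for some $\theta\in(0,1]$, then $f_M(\rho)\ge m\mu/16$.*

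*Proof.* We apply Lemma 6. For $\nu=(ij)$, we take $w_\nu$ to be the operator $w:=(P\otimes P)F(P\otimes P)$ acting on the pairs $i$ and $j$. Then $C_\nu$ acts on two factors of $\mathcal H^{\otimes M}$ as $C_0v:=Fvw$.

Let $V:=\psi P=\sqrt c\,P=\sum_k\sqrt{u_k}\,a_k\otimes b_k$. On $\mathcal H=\mathcal L(A)\otimes\mathcal L(B)$, define the orthogonal projection $\Theta x:=xP$ and the positive semidefinite operators

$$T:=1\otimes\sum_ku_k|b_k\rangle\langle b_k|,\qquad\hat T:=\Theta T\Theta.$$

Conjugation by $F$ exchanges the two factors $\mathcal L(B)$ of $\mathcal H\otimes\mathcal H$. Hence, for all $x,x'\in\mathcal H$,

$$\langle\psi\otimes x',C_0(\psi\otimes x)\rangle=\langle V\otimes x'P,\,F(V\otimes xP)F\rangle=\langle x',\hat Tx\rangle.\tag{C.8}$$

A direct computation also gives

$$\|C_0(\psi\otimes x)\|_2^2=c\operatorname{tr}[x^\dagger x\,PG_PP].\tag{C.9}$$

For $x=x'=\psi$, both (C.8) and (C.9) equal $\langle V,TV\rangle=\mu$.

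For $\theta\in(0,1]$, the function $s^{1+\theta}$ is operator convex, so $\hat T^{1+\theta}\le\Theta T^{1+\theta}\Theta$. Therefore

$$\langle\psi,\hat T^{1+\theta}\psi\rangle\le\sum_ku_k^{2+\theta}.\tag{C.10}$$

Finally, let $v$ have the factor $x$ at position $i$ and the factor $\psi$ elsewhere. For distinct $i,j,l$, (C.8) gives

$$\langle C_{(ij)}v,C_{(il)}v\rangle=\|\hat Tx\|_2^2.\tag{C.11}$$

*Proof of (a).* Take all transpositions, $J(\pi):=\pi$ and $v:=\psi^{\otimes M}$. Then $\langle v,Cv\rangle=\sum_\nu\|C_\nu v\|_2^2=y$.

In $\|Cv\|_2^2$, each ordered pair of disjoint transpositions contributes $\mu^2$. There are $M(M-1)(M-2)$ ordered pairs that share exactly one index. By (C.10) and (C.11), each of them contributes at most $\sum_ku_k^3\le\mu^{3/2}$. Hence

$$\|Cv\|_2^2\le y+(2y)^{3/2}+y^2\le4y(1+y).$$

Lemma 6 gives $y\le3\sqrt{p_M\,y(1+y)}$, which is the assertion.

*Proof of (b).* For an optimal decoder, choose an index $i$ whose error probability is at most $f_M$. Take $\mathcal T:=\{(ij):j\ne i\}$ and $J(\pi):=\pi(i)$. Let $x$ be the projection of $\psi$ onto the spectral subspace $\{m\hat T\le1\}$, and let $v$ be as in (C.11).

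By (C.10), $\langle\psi,(m\hat T)^{1+\theta}\psi\rangle\le m\mu\beta_\theta$. It follows that

$$\|\psi-x\|_2^2\le m\mu\beta_\theta,\qquad\langle v,Cv\rangle=m\langle x,\hat Tx\rangle\ge m\mu(1-\beta_\theta).$$

By regularity, (C.9) is a fixed multiple of $\|\Theta x\|_2^2$. Since $\Theta$ commutes with $\hat T$, we have $\|\Theta x\|_2\le\|\Theta\psi\|_2$. Thus $\|C_\nu v\|_2^2\le\mu$ for every $\nu\in\mathcal T$.

Moreover, $m\|\hat Tx\|_2^2\le\langle x,\hat Tx\rangle\le\mu$. So (C.11) gives $\|Cv\|_2^2\le2m\mu$. By Lemma 6,

$$\sqrt{f_M}\ge\sqrt{m\mu}\,\Big(\frac{1-\beta_\theta}{1+\sqrt2}-\sqrt{\beta_\theta}\Big)\ge\frac14\sqrt{m\mu}.\qquad∎$$

**Lemma 8** (Existence of a regular piece). *Let $\rho\in\mathcal S(AB)$ and $d:=d_Ad_B$. For every $n$, the state $\rho^{\otimes n}$ has a regular piece such that*

$$\mu\ge(n+1)^{-4d^2}e^{-nS_R^{(2)}},\qquad\sum_ku_k^{1+\lambda}\le e^{-n\lambda I_{\alpha(\lambda)}}\quad\forall\lambda>0.$$

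*Proof.* The group $S_n$ permutes the copies of $AB$ and preserves the eigenspaces of $\rho^{\otimes n}$. Decompose each eigenspace with non-zero eigenvalue into orthogonal irreducible subrepresentations, with projections $P_j$ and eigenvalues $c_j$. The number of these pieces is at most the dimension of the commutant of $S_n$, which is at most $(n+1)^{d^2}$. Each $G_{P_j}$ commutes with $S_n$, so each $P_j$ is regular by Schur's lemma.

We have $\sqrt{\rho^{\otimes n}}=\sum_j\sqrt{c_j}P_j$. By the triangle inequality for the norm $(\sum_kt_k^2)^{1/4}$, some piece $P$ satisfies the first bound.

For the second bound, let $q:=c\operatorname{tr}P$, $\xi:=cP/q$ and $\alpha:=\alpha(\lambda)$. Then $\xi^\alpha\le q^{-\alpha}(\rho^{\otimes n})^\alpha$. By (P1),

$$I_\alpha^{\downarrow\downarrow}(A^n:B^n)_\xi\ge nI_\alpha+\frac{1+\lambda}\lambda\log q.$$

Theorem 1, applied to $\xi$, now gives $\sum_k(u_k/q)^{1+\lambda}\le q^{-(1+\lambda)}e^{-n\lambda I_\alpha}$. ∎

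### 3. Proof of Theorem 2

*Proof of achievability.* This part holds for every $R>0$. By Lemma 2(b), it suffices to bound $H_{2M_n}(\rho^{\otimes n})/M_n$. We apply Lemma 4 to $\rho^{\otimes n}$, with $2M_n$ pairs and $\eta:=e^{-nL}$, where $L>R$ is arbitrary.

By Lemma 1 and (P1), the first term of Lemma 4, divided by $M_n$, has exponent at least $\min\{L,E_{\rm sp}(R)\}$. For the second term, let $\lambda\in(0,1]$. Then

$$\frac1{M_n}\sum_k\min\big\{1,2M_nt_k(\sqrt{\rho^{\otimes n}})\big\}^2\le4M_n^\lambda\,e^{-n\lambda S_R^{(1+\lambda)}}.$$

The choice $\lambda=1$ gives the exponent $S_R^{(2)}-R$. By Theorem 1, optimizing over $\lambda$ gives an exponent of at least $E_{\rm r}(R)$. Letting $L\to\infty$, we obtain

$$\liminf_{n\to\infty}-\frac1n\log\frac{H_{2M_n}(\rho^{\otimes n})}{M_n}\ge\min\big\{E_{\rm sp}(R),\max\{E_{\rm r}(R),S_R^{(2)}-R\}\big\}=E(R).\tag{C.12}$$

The equality holds because $E_{\rm r}\le E_{\rm sp}$.

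*Proof of the converse.* We distinguish two cases.

*Case 1: $E_{\rm sp}(R)\le\max\{E_{\rm r}(R),S_R^{(2)}-R\}$.* Then $E(R)=E_{\rm sp}(R)<\infty$. Since $R\ne I_{1/2}$, this forces $R>I_{1/2}$. Let $E'>E_{\rm sp}(R)$. For positive definite states $\sigma,\tau$, define

$$\varphi(\alpha):=-\log Q_\alpha(\rho\|\sigma\otimes\tau)-(1-\alpha)R.$$

This function is smooth and concave on $[0,1]$, and $\varphi(1)=0$. For $\alpha\in[\frac12,1]$, it is jointly convex in $(\sigma,\tau)$ by (P3). Sion's minimax theorem gives

$$\inf_{\sigma,\tau>0}\ \max_{\alpha\in[\frac12,1]}\big\{\varphi(\alpha)-(2\alpha-1)E'\big\}=\max_{\alpha\in[\frac12,1]}\big\{(1-\alpha)(I_\alpha-R)-(2\alpha-1)E'\big\}<0.\tag{C.13}$$

The strict inequality follows from $R>I_{1/2}$ at $\alpha=\frac12$, and from $E'>E_{\rm sp}(R)$ at $\alpha>\frac12$.

Fix $\sigma,\tau>0$ for which the maximum on the left-hand side of (C.13) is negative. Let $s:=\frac12\varphi'(\frac12)$. By concavity and $\varphi(\frac12)<0$, we have $\varphi(\alpha)<(2\alpha-1)s$ on all of $[0,1]$. Hence $E'':=\min\{s,E'\}$ satisfies

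$$\varphi(\alpha)<(2\alpha-1)E''\qquad\forall\alpha\in[0,1].\tag{C.14}$$

Let $\delta_n:=e^{-nE''}$. By (2.2) and (C.14),

$$\limsup_{n\to\infty}-\frac1n\log\operatorname{Err}\big(\rho^{\otimes n},M_n\delta_n^2(\sigma\otimes\tau)^{\otimes n}\big)\le\max_{\alpha\in[0,1]}\{\varphi(\alpha)+2(1-\alpha)E''\}<E''.$$

Lemma 5 therefore gives $H_{M_n}(\rho^{\otimes n})/M_n\ge\delta_n$ for large $n$. By Lemma 2(c), $\limsup_n-\frac1n\log f^{(n)}\le E''\le E'$. Now let $E'\downarrow E_{\rm sp}(R)$.

*Case 2: $E_{\rm sp}(R)>\max\{E_{\rm r}(R),S_R^{(2)}-R\}$.* Then there is a $\lambda>1$ such that

$$g:=\lambda(I_{\alpha(\lambda)}-R)-(S_R^{(2)}-R)>0.$$

For the pieces from Lemma 8 and $m=M_n-1$,

$$\beta_{\lambda-1}=\frac{m^{\lambda-1}}\mu\sum_ku_k^{1+\lambda}\le e^{-ng+o(n)}\to0.$$

If $\lambda>2$, then Jensen's inequality gives $\beta_1\le\beta_{\lambda-1}^{1/(\lambda-1)}\to0$. So Lemma 7(b) applies for large $n$, with $\theta=\min\{\lambda-1,1\}$. It yields

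$$\limsup_{n\to\infty}-\frac1n\log f^{(n)}\le S_R^{(2)}-R\le E(R).\qquad∎$$

## Appendix D: Proof of Theorem 3

*Proof of (a).* We have $t_1(\sqrt{\rho^{\otimes n}})\le e^{-nS_R^{(2)}/2}$. So Lemma 3 applies for large $n$, with both states equal to $\rho^{\otimes n}$. By Lemma 2(b), the PGM has error probability at most $M_n^2e^{-nS_R^{(2)}}$. Lemmas 7(a) and 8 give a lower bound on $p^{(n)}$ that matches this up to a polynomial factor in $n$.

*Proof of (b).* Fix $k$, and choose $k$ disjoint sets of $\lfloor M_n/k\rfloor$ indices. Reveal to the decoder the image of each set under $\Pi$, and the values of $\Pi$ on the remaining indices. This can only help the decoder, and it leaves $k$ independent instances.

Each instance still has rate $R$. By Lemmas 7(a) and 8, each has error probability at least $\frac1{10}$ for large $n$. Guessing probabilities are multiplicative, so $\limsup_n(1-p^{(n)})\le(9/10)^k$. Since $k$ is arbitrary, $p^{(n)}\to1$. ∎

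## Appendix E: Proof of Theorem 4

### 1. Lemma for Theorem 4

**Lemma 9** (Bounds on the success probability). *Let $\rho,\xi\in\mathcal S(AB)$ and $M\ge2$.*

*(a) For $\alpha>1$, $\ 1-p_M(\rho)\le\big(e^{M\widetilde I_\alpha}/M!\big)^{(\alpha-1)/\alpha}$.*

*(b) $-\log(1-p_M(\rho))\le H_M(\xi)+M\,D(\xi\|\rho)$.*

*(c) If $n\to\infty$ and $\frac1n\log M\to R>0$, then $\limsup\frac1{nM}H_M(\xi^{\otimes n})\le(R-I(A:B)_\xi)_+$.*

*Proof of (a).* If every $\rho_\pi$ is replaced by $(\sigma\otimes\tau)^{\otimes M}$, then any decoder succeeds with probability $1/M!$. The two joint states of $\Pi$ and $A^MB^M$ have sandwiched divergence $M\widetilde D_\alpha(\rho\|\sigma\otimes\tau)$. By data processing,

$$(1-p_M)^\alpha(M!)^{\alpha-1}\le e^{(\alpha-1)M\widetilde D_\alpha(\rho\|\sigma\otimes\tau)}.$$

Now minimize over $\sigma$ and $\tau$.

*Proof of (b).* By the dual form of the guessing probability, there is a state $\zeta$ with $\rho_\pi\le M!(1-p_M(\rho))\zeta$ for all $\pi$. Hence

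$$M\,D(\xi\|\rho)=D(\xi_\pi\|\rho_\pi)\ge D(\xi_\pi\|\zeta)-\log M!-\log(1-p_M(\rho)).$$

Average over $\pi$ and apply (C.1) to $\xi$.

*Proof of (c).* If $I(A:B)_\xi=0$, use $H_M\le M\log M$. Otherwise let $0<R_0<\min\{R,I(A:B)_\xi\}$ and $M_0:=\lceil e^{nR_0}\rceil$. By (C.12), (P2) and Lemma 2(a), $H_{M_0}(\xi^{\otimes n})=o(M_0)$.

Split the indices into $k:=\lceil M/M_0\rceil$ sets of size at most $M_0$. The tuple of their images under $\Pi$ takes at most $k^M$ values. Given this tuple, we have $k$ independent instances. Hence $H_M\le M\log k+kH_{M_0}$, and the limit superior is at most $R-R_0$. Now increase $R_0$ to its upper limit. ∎

### 2. Proof of Theorem 4

*Proof of (3.2).* The lower bound on the limit inferior follows from Lemma 9(a), (P1), and $\log M_n!/(nM_n)\to R$.

For the upper bound, fix a block length $l$ and let $\omega:=\omega_{A^l}\otimes\omega_{B^l}$. Let $\hat\rho$ be obtained from $\rho^{\otimes l}$ by pinching $A^l$ with respect to $\omega_{A^l}$ and $B^l$ with respect to $\omega_{B^l}$. These operations are local, so the decoder can apply them without knowing $\Pi$. It can thus convert each pair into $\hat\rho^{\otimes\lfloor n/l\rfloor}$. By Lemma 9(b) and (c), every $\xi\in\mathcal S(A^lB^l)$ satisfies

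$$\limsup_{n\to\infty}-\frac1{nM_n}\log(1-p^{(n)})\le\frac1l\Big(D(\xi\|\hat\rho)+\big(lR-I(A^l:B^l)_\xi\big)_+\Big).\tag{E.1}$$

The states $\hat\rho$ and $\omega$ commute and are permutation invariant. Let $\mathcal Q$ be the set of states in the algebra they generate that are supported on $\operatorname{supp}\hat\rho$. By (2.1), every $\xi\in\mathcal Q$ satisfies

$$I(A^l:B^l)_\xi\ge D(\xi\|\omega)-(d_A^2+d_B^2)\log(l+1).\tag{E.2}$$

For $s\in[0,1]$, the function $D(\xi\|\hat\rho)+s(lR-D(\xi\|\omega))$ is continuous, convex in $\xi\in\mathcal Q$, and affine in $s$. For $s=\frac{\alpha-1}\alpha<1$, it is minimized by $\xi\propto\hat\rho^\alpha\omega^{1-\alpha}$. By the minimax theorem,

$$\min_{\xi\in\mathcal Q}\Big\{D(\xi\|\hat\rho)+\big(lR-D(\xi\|\omega)\big)_+\Big\}=\sup_{\alpha\in[1,\infty)}\frac{\alpha-1}\alpha\big(lR-\widetilde D_\alpha(\hat\rho\|\omega)\big).\tag{E.3}$$

The pinching inequality gives $\rho^{\otimes l}\le(l+1)^{d_A+d_B}\hat\rho$. Together with (P1), this implies that for all $\alpha\ge1$

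$$\frac{\alpha-1}\alpha\,\widetilde D_\alpha(\hat\rho\|\omega)\ge\frac{\alpha-1}\alpha\,l\,\widetilde I_\alpha-(d_A+d_B)\log(l+1).\tag{E.4}$$

Combining (E.1)–(E.4) and letting $l\to\infty$ proves (3.2).

*Proof of (3.3).* Let $\alpha>1$ be such that $R>\widetilde I_\alpha$; if there is no such $\alpha$, the bound is trivial. Set $s:=\frac{\alpha-1}\alpha$. Choose $0<x<\frac s{1+s}(R-\widetilde I_\alpha)$, and let $k:=\lceil M_ne^{-nx}\rceil$. Since $x<R$, we have $k\to\infty$.

Fix a set of $k$ indices. Revealing $\Pi$ outside this set shows that any decoder is correct on the whole set with probability at most $1-p_k(\rho^{\otimes n})$. By the union bound and Lemma 9(a),

$$1-f^{(n)}\le\frac k{M_n}+\binom{M_n}k\big(1-p_k(\rho^{\otimes n})\big)\le\frac k{M_n}+\bigg(\frac{eM_n}k\Big(\frac{e^{1+n\widetilde I_\alpha}}k\Big)^{s}\bigg)^k.$$

The base of the last power is $\exp\big(n[(1+s)x-s(R-\widetilde I_\alpha)]+o(n)\big)$, which is exponentially small. As $k\to\infty$, the last term is negligible compared with $k/M_n$. Hence $\liminf_n-\frac1n\log(1-f^{(n)})\ge x$. The assertion follows because $\frac s{1+s}=\frac{\alpha-1}{2\alpha-1}$. ∎
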